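# Minimax estimation of conditional quantiles for time series whose scale recursion contracts on average

Claude

*Autonomous unpublished manuscript*

## Abstract

In a nonparametric GARCH-type model, Value-at-Risk depends on a hidden scale that must be rebuilt recursively from past returns. The GQARCH model of Mwita (2003) asks this recursion to be a contraction. We determine what is lost when it contracts only on average.

We treat a bounded scalar state and a recursion in $d$ bounded arguments with Hölder smoothness $\beta>1$. Its slope in the state has conditional $\kappa$-th absolute moment at most one, and conditional $\kappa/2$-th absolute moment at most $\rho<1$. For a large enough Hölder radius, the minimax mean squared error of one-step estimates, averaged over $n$ days, has exact order $n^{-2\beta/(2\beta+d)}$ if $\kappa>2$ and $n^{-\kappa\beta/(\kappa\beta+d)}$ if $\kappa<2$. We also find the exact logarithmic factor at $\kappa=2$.

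If $\kappa<2$ and the moment conditions hold for the largest slope, the minimax frequency of large errors follows a Pareto law, up to constants and up to a fixed error size. Its scale is the classical $n^{-\beta/(2\beta+d)}$ and its tail index is $\kappa(2\beta+d)/(\kappa\beta+d)$. One estimator attains all these rates without knowing $\kappa$. It needs a local density condition on the innovations, but no moments or mixing. The lower bounds already hold for stationary, geometrically mixing, invertible models with known normal or Student innovations.

## 1 Introduction

A risk manager who reports Value-at-Risk (VaR) needs the current scale of returns. In GARCH-type models this scale depends on the previous one, which is not observed, so errors are carried forward from day to day.

Mwita [13] introduced models in which the scale is defined through quantiles and requires no moments. With $d$ observed covariates, his kernel estimators have the usual mean squared error rate $n^{-4/(4+d)}$. Section 3.6 of [13] adds lagged scales as arguments and calls the result GQARCH. It suggests that consistency follows from a contraction property and uniformly consistent pilot estimates. We ask how far the contraction property can be relaxed before the usual rate is lost, and what replaces that rate.

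The contraction approach goes back to Bühlmann and McNeil [3]. Meister and Kreiß [12] studied least squares in nonparametric GARCH(1,1) and proved the classical regression lower bound for the recursion function. Wechsung and Neumann [18] obtained the rate $n^{-2/3}(\log n)^2$ for contractive Lipschitz count models. Deng, Shen and Chan [5] recently obtained the classical Hölder rate for forecasts, up to logarithms, under conditions that include stationarity and geometric mixing.

In parametric models, contraction on average is the standard route to invertibility; see Straumann and Mikosch [15] and Blasques et al. [1]. Sorokin [14] studies the weaker condition in which the slope is evaluated only along the true path. We know of no earlier minimax rates under average conditions of either kind.

This section states the results. Section 2 constructs the estimator, and Section 3 proves the lower bounds and applies them to VaR.

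### 1.1 Model definition

Fix $\theta\in(0,1)$, $B\ge1$ and $q\ge1$, and put $d=q+1$. Let $\ell$ be a known $C^1$ function on $[0,B]$ with $\ell(0)=1$ and $\ell'>0$. We consider

$$Y_t=\sigma_{t,\theta}Z_t,\qquad \sigma_{t,\theta}=\ell(S_t),\qquad S_{t+1}=f(X_t,S_t),\qquad t\ge1. \tag{1.1}$$

The covariate $X_t\in[-2,2]^q$ and the innovation $Z_t$ are adapted to a filtration $(\mathbf F_t)$. The $Z_t$ are identically distributed, and $Z_t$ is independent of $\mathbf F_{t-1}$. The initial state $S_1\in[0,B]$ is $\mathbf F_0$-measurable. Only $(X_t,Y_t)$ is observed. The main example of a covariate is

$$X_t=(\arctan Y_t,\dots,\arctan Y_{t-q+1}). \tag{1.2}$$

With $\ell(s)=\sqrt{1+s}$, model (1.1) is the GQARCH model (3.6.0.12) of [13] with one lagged scale. The choice $\ell(s)=e^s$ gives its logarithmic version.

Write $M_\theta(y)=y(\theta-\mathbf I_{\{y\le0\}})$, and fix $\beta>1$, $L\ge1$, $\kappa>0$ and $\rho\in(0,1)$.

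**Conditions 1.1.1** *(On the innovations and the recursion)*

(A1) $P(Z_t\le0)=P(M_\theta(Z_t)\le1)=\theta$. On $[1/\ell(B),\ell(B)]$, the variable $M_\theta(Z_t)$ has a density with values in $[1/L,L]$.

(A2) $f$ maps $[-2,2]^q\times[0,B]$ into $[0,B]$. Its partial derivatives up to order $\lceil\beta\rceil-1$ are bounded by $L$. Those of highest order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.

**Conditions 1.1.2** *(On the slope)* Consider the requirement

$$E[\Lambda_t^{\kappa}\mid\mathbf F_{t-1}]\le1,\qquad E[\Lambda_t^{\kappa/2}\mid\mathbf F_{t-1}]\le\rho\qquad\text{for all }t. \tag{1.3}$$

(K1) It holds for $\Lambda_t=|\partial_sf(X_t,S_t)|$.

(K2) It holds for $\Lambda_t=\sup_s|\partial_sf(X_t,s)|$.

Let $\mathcal P_1$ be the class of models satisfying (A1), (A2) and (K1). Let $\mathcal P_2\subset\mathcal P_1$ be the class with (K2) in place of (K1).

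A contraction with constant $c<1$ satisfies (K2) for every $\kappa$, with $\rho=c^{\kappa/2}$. Every model in $\mathcal P_2$ is invertible: two runs of the recursion from different initial values differ by at most $B\Lambda_1\cdots\Lambda_t$, whose $\kappa/2$-th moment decays geometrically. Condition (K1) restricts the slope only on the true path.

Every $\kappa$ occurs in a familiar family. Take $\ell(s)=e^s$ and $S_{t+1}=bZ_t^2/(1+Z_t^2)$, a recursion of the Beta-$t$-EGARCH form of Harvey [9]. Its slopes along the path are the iid variables $2bZ_t^2/(1+Z_t^2)^2$. A suitable $b$ gives $E\Lambda_t^\kappa=1$, and then $E\Lambda_t^{\kappa/2}<1$.

### 1.2 What is to be estimated

An estimator is a sequence $\widehat S_t$ of measurable functions of $(X_u,Y_u)_{1\le u<t}$. We measure its error by

$$\mathrm{MSE}_n=\frac1n\sum_{t=1}^nE(\widehat S_t-S_t)^2,\qquad \overline F_n(x)=\frac1n\sum_{t=1}^nP(|\widehat S_t-S_t|>x).$$

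The letters $c,C$ denote positive constants that depend only on the fixed parameters, and never on $n$ or $x$. The symbol $\asymp$ means equality up to such constants for all large $n$.

**Theorem 1.1** *If $L$ is large enough, then for both $\mathcal P=\mathcal P_1$ and $\mathcal P=\mathcal P_2$,*

$$\inf_{\widehat S}\sup_{\mathcal P}\mathrm{MSE}_n\asymp
\begin{cases}
n^{-2\beta/(2\beta+d)}, & \kappa>2,\\
n^{-2\beta/(2\beta+d)}(\log n)^{d/(2\beta+d)}, & \kappa=2,\\
n^{-\kappa\beta/(\kappa\beta+d)}, & 0<\kappa<2.
\end{cases}$$

**Theorem 1.2** *Let $0<\kappa<2$ and put*

$$x_n=n^{-\beta/(2\beta+d)},\qquad \alpha=\frac{\kappa(2\beta+d)}{\kappa\beta+d}\in(\kappa,2).$$

*If $L$ is large enough, there is $x_0>0$ such that, uniformly in $x\in[x_n,x_0]$,*

$$\inf_{\widehat S}\sup_{\mathcal P_2}\overline F_n(x)\asymp(x/x_n)^{-\alpha}.$$

All the upper bounds hold for every $L$. They are attained by one estimator that does not depend on $n$, $x$, $\kappa$ or $\rho$.

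Theorem 1.2 explains the slow rate in Theorem 1.1. On a typical day the error keeps its classical size $x_n$, but its tail index is below two.

The index $\kappa$ enters through the mechanism of Kesten [11] and Goldie [8]: an error in $f$ can be magnified by a factor $y$ with probability of order $y^{-\kappa}$. The days on which this happens are also unusually informative about $f$, which is why $\alpha>\kappa$. The resulting balance $n\epsilon^\kappa=\epsilon^{-d/\beta}$ has a counterpart in regression with one-sided errors [10].

Both proofs use the function

$$\Gamma(w)=\int_w^1v\,(w/v)^\kappa\,dv,\qquad 0<w\le\tfrac12 .$$

It is of order $w^2$, $w^2\log(1/w)$ or $w^\kappa$ in the three cases of Theorem 1.1. In the same three cases, let $\epsilon_n$ be $n^{-\beta/(2\beta+d)}$, $(n\log n)^{-\beta/(2\beta+d)}$ or $n^{-\beta/(\kappa\beta+d)}$. The rate in Theorem 1.1 is then

$$\Gamma(\epsilon_n)\asymp\epsilon_n^{-d/\beta}/n. \tag{1.4}$$

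For $\kappa<2$ and $x\in[x_n,1/2]$, put $\epsilon_{n,x}=(nx^{2-\kappa})^{-\beta/(\kappa\beta+d)}$. Then

$$n\epsilon_{n,x}^\kappa x^{2-\kappa}=\epsilon_{n,x}^{-d/\beta},\qquad (\epsilon_{n,x}/x)^\kappa=(x/x_n)^{-\alpha},\qquad \epsilon_n\le\epsilon_{n,x}\le x_n. \tag{1.5}$$

## 2 Estimation via interval tracking

We propagate intervals through a net of candidate recursions and combine them by multiplicative weights. The update is of the type used in [4, 7], and abstention follows [6]. Subdividing an uncertainty interval is a standard device in quantized control; see [2].

### 2.1 The estimator

By the Kolmogorov–Tikhomirov bound [17, Theorem 2.7.1], the class in (A2) contains a uniform $\epsilon$-net $\mathcal N_\epsilon$ with $\log|\mathcal N_\epsilon|\le C\epsilon^{-d/\beta}$.

By (A1), there is a known $L_1\ge1$ such that, for every $\mathbf F_{t-1}$-measurable $s\in[0,B]$,

$$P\big(M_\theta(Y_t)\le\ell(s)\mid\mathbf F_{t-1}\big)-\theta=m_t(s-S_t),\qquad 1/L_1\le m_t\le L_1. \tag{2.1}$$

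Indeed, the probability is the distribution function of $M_\theta(Z_t)$ at $\ell(s)/\ell(S_t)$. Put $\eta=1/(8BL_1)$.

A *tracker* carries a label, a weight and a closed interval $J$. The label consists of $\epsilon=2^{-i}$ and $\delta=2^{-k}$ with $i,k\ge1$, a function $g\in\mathcal N_\epsilon$, and one of two types, *splitting* or *waiting*. We start with one tracker per label, with $J=[0,B]$ and weight $\epsilon\delta/(2|\mathcal N_\epsilon|)$. These weights sum to one. On day $t$ we proceed as follows.

1. Replace each splitting tracker with $|J|>\delta$ by $N=\lceil B/\delta\rceil$ children. They keep its label and divide its interval and its weight equally.
2. Call a tracker *active* if $|J|\le\delta$. Let $\widehat S_t$ be the weighted mean of the left endpoints of the active intervals.
3. Observe $e_t=\mathbf I_{\{M_\theta(Y_t)\le\ell(\widehat S_t)\}}-\theta$. Multiply the weight of each active tracker, with left endpoint $s$, by $1+\eta e_t(\widehat S_t-s)$.
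4. Replace every interval $J$ by $\big(g(X_t,J)+[-\epsilon,\epsilon]\big)\cap[0,B]$.

Weights stay positive and splitting trackers are always active, so step 2 is well defined. By the choice of $\widehat S_t$, step 3 preserves the total weight.

Fix a label with $\|g-f\|_\infty\le\epsilon$. At each split, follow the leftmost child whose interval contains $S_t$. By induction such a child exists, and the interval $J_t$ used in step 2 contains $S_t$. It is $\mathbf F_{t-1}$-measurable. Put $R_t=|J_t|$, and let $D_n$ be the number of splits on this line up to day $n$.

**Lemma 2.1** *Under (A1) and (A2),*

$$\sum_{t=1}^nE\big[(\widehat S_t-S_t)^2\mathbf I_{\{R_t\le\delta\}}\big]\le C\Big(\epsilon^{-d/\beta}+\log\frac1\delta+E[D_n]\log N+\sum_{t=1}^nE\big[R_t^2\mathbf I_{\{R_t\le\delta\}}\big]\Big).$$

**Proof of lemma 2.1.** Put $u_t=\widehat S_t-S_t$ and $v_t=\min J_t-S_t$, so that $|v_t|\le R_t$. The final weight of the chosen tracker is at most one. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we have on every sample path

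$$\eta\sum_{t=1}^n\mathbf I_{\{R_t\le\delta\}}\big[e_t(u_t-v_t)-\eta(u_t-v_t)^2\big]\le\log\frac{2|\mathcal N_\epsilon|}{\epsilon\delta}+D_n\log N .$$

By (2.1), the conditional mean of the bracket given $\mathbf F_{t-1}$ is at least

$$\frac{u_t^2}{L_1}-L_1|u_tv_t|-2\eta(u_t^2+v_t^2)\ge\frac{u_t^2}{4L_1}-Cv_t^2 .$$

Taking expectations gives the result. □

### 2.2 The length of the intervals

Put $\gamma=\min(\beta-1,1)$. By (A2), $\partial_sf$ is $\gamma$-Hölder in $s$ with constant $L$. With $\Lambda_t$ as in (K1), the interval produced from $J_t$ in step 4 therefore has length at most

$$\Lambda_tR_t+LR_t^{1+\gamma}+4\epsilon. \tag{2.2}$$

With $\Lambda_t$ as in (K2), the middle term can be omitted.

The first inequality in (1.3) leaves no margin to absorb the last two terms of (2.2). The next lemma obtains that margin from concavity.

**Lemma 2.2** *There are $\delta_0\in(0,1)$ and $C$ with the following property. Let $\Lambda_t\in[0,L]$ be adapted and satisfy (1.3), and let $0<\epsilon\le\delta_0$. Let $R_t\in[0,\delta_0]$ be any $\mathbf F_{t-1}$-measurable variables such that $R_{t+1}$ is at most (2.2). Then, for all $v\ge\epsilon$,*

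$$\sum_{t=1}^nP(v<R_t\le2v)\le C\big(1+n(\epsilon/v)^\kappa\big). \tag{2.3}$$

**Proof of lemma 2.2.** Replacing $R_t$ by $\max(R_t,\epsilon)$ preserves the hypotheses and the events in (2.3), so assume $R_t\ge\epsilon$. Put

$$\xi_t=R_t^\kappa,\qquad \nu=\tfrac\gamma2\min(1,1/\kappa),\qquad h_t=\xi_t^\nu+(\epsilon^\kappa/\xi_t)^\nu .$$

We have $\xi_{t+1}\le\xi_t(\Lambda_t+b_t)^\kappa$, where $b_t=LR_t^\gamma+4\epsilon/R_t\le L+4$. Also $(\Lambda_t+b_t)^\kappa\le\Lambda_t^\kappa+Cb_t^{\min(\kappa,1)}$. Hence

$$E[\xi_{t+1}\mid\mathbf F_{t-1}]\le\xi_t+C\xi_th_t^2. \tag{2.4}$$

By Markov's inequality, $\Lambda_t\le\rho^{1/\kappa}$ with conditional probability at least $1-\sqrt\rho$. Take $\delta_0$ small and $M$ large. On $\{R_t\ge M\epsilon\}$ we then have $b_t\le\rho^{1/(2\kappa)}-\rho^{1/\kappa}$, and so

$$P\big(\xi_{t+1}\le\sqrt\rho\,\xi_t\mid\mathbf F_{t-1}\big)\ge1-\sqrt\rho. \tag{2.5}$$

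We use the following fact twice. Let $\Phi$ be concave and $C^2$ on $(0,\infty)$, with $|\Phi''|$ decreasing. If $z>0$, and a bounded random variable $z'>0$ satisfies $P(z'\le\lambda z)\ge c$ for some $\lambda\in(0,1)$, then

$$E\Phi(z')\le\Phi(z)+\Phi'(z)(Ez'-z)-\tfrac c2(1-\lambda)^2z^2|\Phi''(z)|. \tag{2.6}$$

This holds because the tangent at $z$ lies above $\Phi$ everywhere, and exceeds it by at least $\frac12(1-\lambda)^2z^2|\Phi''(z)|$ on $(0,\lambda z]$.

First take

$$V(\xi)=\xi-\xi^{1+\nu}+\epsilon^{\kappa\nu}\xi^{1-\nu},\qquad V_t=V(\xi_t).$$

For small $\delta_0$, both $V'(\xi)$ and $V(\xi)/\xi$ lie in $[1/2,2]$ on $[\epsilon^\kappa,\delta_0^\kappa]$. Moreover $\xi_t^2|V''(\xi_t)|\ge\nu\xi_th_t/2$. On $\{R_t\ge M\epsilon\}$, formulas (2.4)–(2.6) give

$$E[V_{t+1}\mid\mathbf F_{t-1}]-V_t\le C\xi_th_t^2-c\xi_th_t .$$

These constants do not depend on $\delta_0$ or $M$, and $h_t\le\delta_0^{\kappa\nu}+M^{-\kappa\nu}$. We fix $\delta_0$ and $M$ so that the right side is nonpositive.

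On the event inside (2.5), the bounds on $V'$ and $V$ give $V_{t+1}\le\big(1-(1-\sqrt\rho)/4\big)V_t$. On $\{R_t<M\epsilon\}$ we simply have $V_{t+1}\le C\epsilon^\kappa$.

Inequality (2.3) is trivial for $v<M\epsilon$. For $v\ge M\epsilon$, apply (2.6) to $\Phi(z)=z/(1+z/v^\kappa)$, which is increasing and at most $\min(z,v^\kappa)$. When $v<R_t\le2v$ we have $V_t^2|\Phi''(V_t)|\ge cv^\kappa$. Thus

$$E[\Phi(V_{t+1})\mid\mathbf F_{t-1}]\le\Phi(V_t)+C\epsilon^\kappa-cv^\kappa\mathbf I_{\{v<R_t\le2v\}} .$$

Take expectations, sum over $t$, and use $0\le\Phi\le v^\kappa$. □

### 2.3 Rates of convergence

**Proof of the upper bound in theorem 1.1.** Use a splitting tracker with a fixed $\delta\le\delta_0$ and with $\epsilon\in(\epsilon_n/2,\epsilon_n]$. Lemma 2.2 applies. Summing (2.3) over $v=\epsilon,2\epsilon,4\epsilon,\dots$ up to one gives

$$\sum_{t=1}^nER_t^2\le C\big(1+n\Gamma(\epsilon)\big).$$

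For large $n$, (2.2) shows that a split on day $t+1$ requires $R_t>\delta/(4L)$. By (2.3),

$$E[D_n]\le C(1+n\epsilon^\kappa)\le C\big(1+n\Gamma(\epsilon)\big).$$

The tracker is always active, so Lemma 2.1 and (1.4) finish the proof. □

**Proof of the upper bound in theorem 1.2.** Let $x\in[x_n,1/2]$. Use a waiting tracker with $\epsilon\in(\epsilon_{n,x}/2,\epsilon_{n,x}]$ and $\delta\in(x/2,x]$. Then $\epsilon\le\delta$ and $D_n=0$.

Under (K2), $R_{t+1}\le\Lambda_tR_t+4\epsilon$. Lemma 2.2 applies to $\delta_0R_t/B$, with $\delta_0\epsilon/B$ in place of $\epsilon$, and yields (2.3) for $R_t$. Since $n\epsilon^\kappa\ge c$ and $R_t\le B$, the term $1$ in (2.3) can be dropped. Dyadic summation with $\kappa<2$ gives

$$\sum_{t=1}^nP(R_t>\delta)\le Cn(\epsilon/x)^\kappa,\qquad \sum_{t=1}^nE\big[R_t^2\mathbf I_{\{R_t\le\delta\}}\big]\le Cn\epsilon^\kappa x^{2-\kappa}.$$

By Lemma 2.1 and (1.5),

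$$\sum_{t=1}^nE\big[(\widehat S_t-S_t)^2\mathbf I_{\{R_t\le\delta\}}\big]\le Cn\epsilon^\kappa x^{2-\kappa}.$$

Markov's inequality now gives $\overline F_n(x)\le C(\epsilon/x)^\kappa\le C(x/x_n)^{-\alpha}$. □

## 3 Lower bounds

We fix the innovation law and allow the estimator to know it.

**Conditions 3.0.1**

(B1) $Z_t$ is normalized as in (A1) and has a positive $C^1$ density $p$ on $\mathbf R$.

(B2) With $p_s(y)=p(y/\ell(s))/\ell(s)$, the Kullback–Leibler divergence satisfies $\mathrm{KL}(p_s,p_{s'})\le C(s-s')^2$ for $s,s'\in[0,1]$.

Condition (B1) implies (A1) for large $L$. Both conditions hold for the normal and all Student laws, after the shift and rescaling in Lemma 1.3 of [13]. For normal laws, (B2) is a direct calculation. For Student laws, $zp'(z)/p(z)$ is bounded, so $|\log(p_s/p_{s'})|\le C|s-s'|$, and one uses $\mathrm{KL}\le\chi^2$.

**Theorem 3.1** *Assume (B1) and (B2), and fix $K>\rho^{-2/\kappa}$. There are positive constants $L_0,n_0,\epsilon_0,c_1,c_2,c_3$ with the following property. Let $L\ge L_0$, $n\ge n_0$, $n^{-\beta}\le\epsilon\le\epsilon_0$ and $\epsilon\le w\le1/2$, and suppose that*

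$$n(\epsilon/w)^2\,\Gamma(w)\le c_1\epsilon^{-d/\beta}. \tag{3.1}$$

*Then there is a finite family $\{P_\omega\}\subset\mathcal P_2$ such that every estimator satisfies*

$$\operatorname{ave}_\omega P_\omega\big(|\widehat S_t-S_t|>c_2v\epsilon/w\big)\ge c_3(w/v)^\kappa\qquad\text{for all }n/2\le t\le n,\ w\le v\le1. \tag{3.2}$$

*These models have innovation density $p$, covariates (1.2) and $|\partial_sf|\le K$. They are stationary and geometrically strongly mixing, with mixing constants independent of $n,\epsilon,w,\omega$.*

Any $K>1$ is allowed if $\rho$ is close enough to one. The proof combines Assouad's method (see [16]) with Cramér's change of measure. Constants in this section may also depend on $p$ and $K$.

### 3.1 The models

Choose $A>0$ such that $\pi=P(|Z_t|<A)$ lies in $(K^{-\kappa},\rho^2)$. Choose a smooth even function $a_0:\mathbf R\to[0,1]$ that is nonincreasing in $|y|$, is positive exactly on $(-A,A)$, and has $Ea_0(Z_t)^\kappa>K^{-\kappa}$. Put

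$$\kappa'=\kappa+\frac1{\log(1/\epsilon)},\qquad a=\frac{a_0}{\big(Ea_0(Z_t)^{\kappa'}\big)^{1/\kappa'}} .$$

Then $a\le K$, and $\kappa'\le\kappa+1$ for small $\epsilon_0$. Hölder's inequality gives

$$Ea(Z_t)^{\kappa'}=1,\qquad Ea(Z_t)^b\le\pi^{1-b/\kappa'}\ \ (0<b\le\kappa'),\qquad Ea(Z_t)^{\kappa'+1}\ge\pi^{-1/(\kappa+1)}. \tag{3.3}$$

Let $\chi:\mathbf R\to[0,1]$ be smooth, supported in $(0,1)$, and equal to one on $I=[1/4,3/4]$. Consider the cube in $\mathbf R^d$

$$\{(y_1,\dots,y_q,s):\ y_1-A-1\in I,\ \ y_i-A\in I\ (2\le i\le q),\ \ s\in I\}.$$

Divide it into $m^d$ equal cubes $Q_j$, where $m=\lfloor\epsilon^{-1/\beta}\rfloor$. Let the $\psi_j$ be rescaled copies of one smooth $[0,1]$-valued bump. We take $\psi_j$ supported in the interior of $Q_j$ and equal to one on the concentric cube $Q_j'$ of half the side.

For $\omega\in\{0,1\}^{m^d}$, define

$$f_\omega(y,s)=\frac{a(y_1)s}{1+Ks}+\chi(y_1-A)\chi(y_q-A)(y_q-A)+\Big[w\chi(y_1-A-1)+\epsilon\sum_j\omega_j\psi_j(y,s)\Big], \tag{3.4}$$

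and let $S_{t+1}=f_\omega(Y_t,\dots,Y_{t-q+1},S_t)$.

The three terms have disjoint supports in $y_1$, so $0\le f_\omega\le1$. The second term spreads the state over $I$. The third writes one bit of $\omega$ into the state, and the first may then magnify it. The offset $w$ limits this magnification.

**Lemma 3.1** *For small $\epsilon_0$ and large $L_0$, the recursions (3.4) have stationary solutions in $\mathcal P_2$ with the properties listed after (3.2).*

**Proof of lemma 3.1.** Each summand has compact support in those $y_i$ on which it depends. After substituting $y_i=\tan x_i$, it extends smoothly by zero to $[-2,2]^q\times[0,B]$. The bumps have disjoint supports and $\epsilon m^\beta\le1$, so (A2) holds with a fixed $L_0$.

The largest slope is at most $a(Y_t)$ if $|Y_t|<A$, and at most $C\epsilon^{1-1/\beta}$ otherwise. Since $\ell\ge1$, we have $a(Y_t)\le a(Z_t)$. By (3.3), the two moments in (K2) are at most

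$$\pi^{1-\kappa/\kappa'}+C\epsilon^{\kappa(1-1/\beta)}\qquad\text{and}\qquad\sqrt\pi+C\epsilon^{\kappa(1-1/\beta)/2}.$$

Now $\pi^{1-\kappa/\kappa'}\le1-c/\log(1/\epsilon)$ and $\sqrt\pi<\rho$. Hence (K2) holds for small $\epsilon_0$.

If $Z_t\le-A$, then $Y_t\le-A$ and $S_{t+1}=0$. After $q$ consecutive such innovations ending on day $t$, the vector $(Y_t,\dots,Y_{t-q+2},S_{t+1})$ equals $(Z_t,\dots,Z_{t-q+2},0)$. The process thus forgets its earlier past. Starting from the most recent such run in a two-sided innovation sequence defines a stationary solution.

Its strong mixing coefficient at lag $k$ is at most the probability that $k-1$ consecutive days contain no such run. This is at most $\big(1-P(Z_t\le-A)^q\big)^{\lfloor(k-1)/q\rfloor}$. □

The event that such a run ends on day $0$ has a fixed positive probability. On it, $S_1=0$ and the initial lags have a law free of $\omega$. It therefore suffices to prove (3.2) with $S_1=0$ and arbitrary fixed initial lags.

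From now on, $P_\omega$ denotes the resulting law of $(Y_1,\dots,Y_n)$. The state is a function $S_t^\omega$ of $\omega$ and $Y_1,\dots,Y_{t-1}$.

Suppose the state is $s$, and the next $k$ returns lie in $(-A,A)$ with multipliers $a_1,\dots,a_k$. Put $\Pi_k=a_1\cdots a_k$, $\Pi_0=1$ and $\Sigma_k=\sum_{i=0}^{k-1}\Pi_i$. By induction, the state becomes $T_k(s)=s\Pi_k/(1+Ks\Sigma_k)$. This map is increasing, and

$$T_k(w+\epsilon)-T_k(w)=\frac{\epsilon\Pi_k}{(1+Kw\Sigma_k)(1+K(w+\epsilon)\Sigma_k)}\le\frac\epsilon wT_k(w)\le\frac\epsilon w\min(1,w\Pi_k). \tag{3.5}$$

### 3.2 Information and magnification

Let $\omega^j$ be $\omega$ with its $j$-th bit reversed, and let TV denote total variation distance.

**Lemma 3.2** *If (3.1) holds with $c_1$ small enough, then $m^{-d}\sum_j\mathrm{TV}(P_\omega,P_{\omega^j})\le1/2$ for every $\omega$.*

**Proof of lemma 3.2.** Generate the data under $P_\omega$, and put $\Delta_{t,j}=S_t^\omega-S_t^{\omega^j}$. The chain rule and (B2) give

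$$\mathrm{KL}(P_\omega,P_{\omega^j})\le C\sum_{t=1}^nE\Delta_{t,j}^2 .$$

Let $u\ge1$ be the last day before $t$ with $|Y_u|\ge A$. If there is none, both states are zero. If $Y_u-A-1\notin I$, the two states agree from day $u+1$ to day $t$. Otherwise both lie in $[w,w+\epsilon]$ on day $u+1$, and (3.5) bounds $|\Delta_{t,j}|$.

Let $u'\le u$ be the last day with $Z_{u'}\le-A$, taking $u'=0$ if there is none, and put $N_u=u-u'$. Both states vanish on day $u'+1$. They continue to agree until the arguments of $f_\omega$ enter the support of $\psi_j$. So $\Delta_{u+1,j}\ne0$ for at most $N_u$ indices $j$. Using $a(Y_i)\le a(Z_i)$, we obtain

$$\sum_j\Delta_{t,j}^2\le(\epsilon/w)^2\sum_{u<t}N_u\min\big(1,w\,a(Z_{u+1})\cdots a(Z_{t-1})\big)^2 .$$

For each fixed $u$, the variable $N_u$ is independent of the product, and $EN_u\le1/P(Z_t\le-A)$.

Now take $a_i=a(Z_i)$. By (3.3), $\Pi_k^\kappa$ is a nonnegative supermartingale, so $\Pi_k$ ever exceeds $y$ with probability at most $y^{-\kappa}$. At each step it is absorbed at zero with probability $1-\pi$. Hence

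$$\sum_{k\ge0}P(\Pi_k>y)\le\frac{\min(1,y^{-\kappa})}{1-\pi},$$

and therefore

$$\sum_{k\ge0}E\min(1,w\Pi_k)^2=\int_0^12v\sum_{k\ge0}P(\Pi_k>v/w)\,dv\le C\Gamma(w).$$

It follows that $\sum_j\mathrm{KL}(P_\omega,P_{\omega^j})\le Cn(\epsilon/w)^2\Gamma(w)\le m^d/2$ for small $c_1$. Pinsker's and Jensen's inequalities complete the proof. □

Fix $v\in[w,1]$ and a constant $C_0$. For a sequence $y_1,y_2,\dots$, take $a_i=a(y_i)$ and let $\tau$ be the first $k\ge0$ with $w\Pi_k\ge v$. Define

$$G_k=\{(y_1,\dots,y_k):\ \tau=k,\ w\Sigma_k\le C_0\},\qquad k_0=\lfloor n/4\rfloor .$$

**Lemma 3.3** *For suitable $C_0$ and $n_0$,*

$$\sum_{k=0}^{k_0}P\big((Z_1,\dots,Z_k)\in G_k\big)\ge c(w/v)^\kappa .$$

**Proof of lemma 3.3.** Under a new measure $\widetilde P$, let the $Z_i$ be iid with density $a^{\kappa'}p$. Since $\Pi_{\tau\wedge k_0}\le Kv/w$, the sum equals

$$\widetilde E\big[\Pi_\tau^{-\kappa'};\ \tau\le k_0,\ w\Sigma_\tau\le C_0\big]\ge\Big(\frac w{Kv}\Big)^{\kappa'}\widetilde P(\tau\le k_0,\ w\Sigma_\tau\le C_0).$$

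We show that the last probability is at least $1/2$. First,

$$\widetilde P(\tau>k_0)=E\big[\Pi_{k_0}^{\kappa'};\tau>k_0\big]\le\epsilon^{-\kappa'}\pi^{k_0}\le\tfrac14$$

for large $n$, because $\epsilon\ge n^{-\beta}$.

Next put $c_0=\pi^{-1/(\kappa+1)}-1>0$. By (3.3), $\Pi_k-c_0\Sigma_k$ is a $\widetilde P$-submartingale. Optional stopping gives $c_0\widetilde E\,\Sigma_{\tau\wedge k_0}\le K/w$. With $C_0=4K/c_0$, Markov's inequality gives $\widetilde P(w\Sigma_{\tau\wedge k_0}>C_0)\le1/4$.

Finally, $(w/v)^{\kappa'-\kappa}\ge\epsilon^{1/\log(1/\epsilon)}=e^{-1}$. □

**Proof of theorem 3.1.** Fix $t\in[n/2,n]$. For $0\le k\le k_0$ put $u=t-1-k$, which exceeds $q$ for large $n$. Let $E_{j,k}$ be the event

$$(Y_u,\dots,Y_{u-q+1},\,Y_{u-q}-A)\in Q_j',\qquad (Y_{u+1},\dots,Y_{u+k})\in G_k .$$

These events do not depend on $\omega$. They are disjoint, because $u$ is the last day before $t$ with $|Y_u|\ge A$, and the first condition then determines $j$.

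On $E_{j,k}$, formula (3.4) gives successively

$$S_u^\omega=Y_{u-q}-A,\qquad S_{u+1}^\omega=w+\epsilon\omega_j,\qquad S_t^\omega=T_k(w+\epsilon\omega_j).$$

By the equality in (3.5), $|S_t^\omega-S_t^{\omega^j}|\ge3c_2v\epsilon/w$, where $c_2=\frac13(1+2KC_0)^{-2}$. Any estimate thus misses one of these two states by more than $c_2v\epsilon/w$. Pairing $\omega$ with $\omega^j$ shows that the left side of (3.2) is at least

$$\frac12\sum_{j}\sum_{k=0}^{k_0}\operatorname{ave}_\omega\int_{E_{j,k}}\min(dP_\omega,dP_{\omega^j}). \tag{3.6}$$

Write both densities of $(Y_1,\dots,Y_{t-1})$ as products of conditional densities, and divide the factors into three groups.

- For days $1,\dots,u-q-1$, the minimum of the two products integrates to at least $1-\mathrm{TV}(P_\omega,P_{\omega^j})$.
- For days $u-q,\dots,u$, each factor is bounded below by (B1), and the region of integration has volume $(4m)^{-d}$.
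- For the last $k$ days, (B1) gives $p_s(y)\ge e^{-Cs}p(y)$ when $|y|\le A$ and $0\le s\le1$. Under either model, the states on these days sum to at most $2w\Sigma_k\le2C_0$. Each product is therefore at least $c\prod_{i=1}^kp(Y_{u+i})$.

The integral in (3.6) is thus at least

$$c\,m^{-d}\big(1-\mathrm{TV}(P_\omega,P_{\omega^j})\big)\,P\big((Z_1,\dots,Z_k)\in G_k\big).$$

Summing with Lemmas 3.2 and 3.3 proves (3.2). □

**Proof of the lower bound in theorem 1.1.** Take $w=\epsilon=c'\epsilon_n$. By (1.4), condition (3.1) holds for small $c'$. The family does not depend on $v$, so we may integrate (3.2):

$$\operatorname{ave}_\omega E_\omega(\widehat S_t-S_t)^2\ge2c_2^2c_3\int_\epsilon^1v(\epsilon/v)^\kappa\,dv\ge c\,\Gamma(\epsilon_n).$$

Now sum over $n/2\le t\le n$. □

**Proof of the lower bound in theorem 1.2.** Put $x_0=c_2$. For $x\in[x_n,x_0]$, take $\epsilon=c'\epsilon_{n,x}$, $w=c_2\epsilon/x$ and $v=1$, with $c'\le1$. By (1.5), $\epsilon\le w\le1/2$, and $n^{-\beta}\le\epsilon\le\epsilon_0$ for large $n$. Also

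$$n(\epsilon/w)^2\Gamma(w)\,\epsilon^{d/\beta}\le Cnx^{2-\kappa}\epsilon^{\kappa+d/\beta}=C(c')^{\kappa+d/\beta},$$

so (3.1) holds for small $c'$. Then (3.2) gives $\sup_{\mathcal P_2}\overline F_n(x)\ge c_3w^\kappa/2\ge c(x/x_n)^{-\alpha}$. □

### 3.3 Other losses, Value-at-Risk and expected shortfall

**Corollary 3.1** *Under the assumptions of Theorem 1.2, for every $r>0$ with $r\ne\alpha$,*

$$\inf_{\widehat S}\sup_{\mathcal P_2}\frac1n\sum_{t=1}^nE|\widehat S_t-S_t|^r\asymp x_n^{\min(r,\alpha)} .$$

**Proof of corollary 3.1.** The risk equals $\int_0^\infty rx^{r-1}\overline F_n(x)\,dx$. For the estimator of Section 2, bound $\overline F_n$ by one below $x_n$, by Theorem 1.2 on $[x_n,x_0]$, and by $\overline F_n(x_0)$ on $[x_0,B]$. It vanishes beyond $B$. For the lower bound, the risk is at least $x^r\overline F_n(x)$, and we take $x=x_n$ or $x=x_0$. □

Suppose the innovation law is known and satisfies (B1) and (B2). At any fixed level $\varphi\in(\theta,1)$, the VaR given $\mathbf F_{t-1}$ is $\ell(S_t)q_\varphi^z$, where $q_\varphi^z>0$ is the $\varphi$-quantile of $Z_t$. If $EZ_t^+<\infty$, the expected shortfall is also a positive multiple of $\ell(S_t)$.

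Both are bi-Lipschitz functions of $S_t$. After clipping to their range, an estimator of either converts into an estimator of $S_t$, and conversely. Theorems 1.1 and 1.2 therefore hold for both risk measures, with changed constants. The lower bounds persist when the innovation law has to be estimated, whether by extreme value methods or otherwise.

### 3.4 Conclusion

For a GQARCH recursion with one bounded state and smoothness $\beta>1$, contraction can be weakened to (K1) with any $\kappa>2$ at no cost in the mean squared error rate. For $\kappa\le2$ no estimator keeps that rate over a large Hölder ball, even for stationary, mixing and invertible models.

The Pareto bound is proved only under (K2) and for $\kappa<2$. Our estimator uses countably many trackers, so it establishes attainability but is not a practical algorithm.
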